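\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On Iterating the Bootstrap for Selection Bias:\\ Complex Zeros and a Sharp Sparsity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many effects are ranked by their estimates, the estimate at each rank is biased. Simon and Simon proposed to estimate this bias by the bootstrap, and to improve the result by bootstrapping again. We study whether further iteration reaches the oracle that knows the bias. The answer depends on the complex zeros of the moment generating function of the effects. The excess risk grows exponentially in the number of iterations if and only if some zero lies at an angle of less than $45^\circ$ to the real axis, and we give the exact growth rate. For bounded effects with no zeros in a slightly wider sector, iteration reaches the oracle below a critical signal strength and fails above it. If a minority $\epsilon$ of the effects share one nonzero value and the rest are null, exponential divergence occurs exactly when $\epsilon<1/(1+e^\pi)\approx 4.14\%$, whatever that value is. Finally, we show that smoothing across ranks repairs the method for every distribution of effects.
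\end{abstract}

\section{Introduction}

A large screening study usually ends with a short list of the effects that looked largest. Those effects were chosen partly for their noise, so their estimates are too extreme. \citet{simon2013} defined this selection bias rank by rank, and showed that an oracle which subtracts it dominates the unadjusted estimates. They approximated the oracle by a parametric bootstrap. The approach needs only the ability to simulate and sort, and it has since been carried over to dependent statistics \citep{tan2014} and to confidence intervals \citep{morrison2017}.

The bootstrap treats the observations as true means. These are too spread out, so the bias is itself estimated with bias. Simon and Simon found that a second round of bootstrapping removes much of this error. They raised the possibility of higher orders, and expected the gain to be limited by variance. Whether the hierarchy leads to the oracle is the basic consistency question for their method.

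Existing theory for the iterated bootstrap does not answer it. The classical results \citep{hall1988}, and their high-dimensional versions \citep{koltchinskii2021}, concern smooth targets and small noise, so that each round gains a small factor. Here the target involves sorting and the noise is as large as the signal. \citet{jiao2017} let the number of rounds tend to infinity in the binomial model. They showed that the limit is Lagrange interpolation, which can be poor for rough targets. Empirical Bayes methods \citep{efron2011} are known to attain the Bayes risk (see \citealp{jiang2009}, and \citealp{han2026} for correlated noise), but their analysis is based on estimating a density and does not apply to this resampling scheme.

In this paper we show that the iterated bootstrap is polynomial extrapolation in the noise variance, and we work out when the extrapolation succeeds. Theorem~\ref{thm:exp} gives the exact exponential growth rate of the excess risk. The rate is positive for generic bounded distributions of effects, and for the standard sparse models. The error responsible is bias, not variance. Theorem~\ref{thm:poly} describes the complementary regime, where there is a critical signal strength. Theorem~\ref{thm:smooth} shows that the same bootstrap output, once smoothed across ranks, attains the oracle risk for every distribution of effects.

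Several of our tools come from elsewhere. Extrapolation in the noise variance is the idea behind SIMEX \citep{cook1994}. The motion of quantiles under added noise is the one-dimensional probability flow of diffusion models \citep{cont2026}. Complex singularities of Gaussian smoothing are studied by \citet{gao2026} and \citet{paul2026}. Closest in technique is \citet{zhang2026}, who links zeros $\theta$ of the moment generating function to the low-signal expansion of the minimum mean square error. The numbers $\theta^2/2$, and Hermite polynomials at multiple zeros, appear there as they do here. In that problem every zero is an obstruction. In ours the angle of the zero decides, which is why there is a threshold.

\section{Selection Bias and the Iterated Bootstrap}

Let $z=\mu+\xi$, where $\mu\in\mathbb R^p$ is fixed and $\xi\sim N(0,I)$. Write $z_{(1)}\le\dots\le z_{(p)}$ for the order statistics and $i(k)$ for the index of $z_{(k)}$. The selection bias at rank $k$ is
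\[
\beta(\mu)_k=\E\left[z_{(k)}-\mu_{i(k)}\right].
\]
The oracle estimates $\mu_{i(k)}$ by $z_{(k)}-\beta(\mu)_k$.

We identify $u\in\mathbb R^p$ with the function $t\mapsto u_{\lceil pt\rceil}$ and use the norm of $L^2(0,1)$, so that $\|u\|^2=p^{-1}\sum u_k^2$. The risk of an estimator $\tilde\mu$ is $\E\|\tilde\mu-\mu\|^2$. The unadjusted estimator has risk $1$.

\subsection{Higher Order Corrections}

Let $Pg(x)=\E g(x+\xi)$. The bootstrap estimates of order $m$ are
\begin{equation}\label{eq:boot}
\hat\beta^{(m)}=\sum_{j=0}^{m-1}(I-P)^j\beta(z)=\sum_{j=1}^m(-1)^{j-1}\binom mjP^{j-1}\beta(z),
\qquad \tilde\mu^{(m)}_{i(k)}=z_{(k)}-\hat\beta^{(m)}_k .
\end{equation}
Each order subtracts the bootstrap estimate of the bias of the previous one. Orders $1$ and $2$ are the estimators of Simon and Simon. We take bootstrap expectations to be exact, and return to Monte Carlo error in Section~\ref{sec:smooth}.

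For a distribution $G$, let $F_s$, $f_s$ and $Q_s$ be the distribution function, density and quantile function of $G*N(0,s)$. Define
\begin{equation}\label{eq:D}
b_s(t)=-\frac{f_s'}{f_s}\bigl(Q_s(t)\bigr)=2\,\partial_sQ_s(t),\qquad
D_m=\sum_{j=0}^m(-1)^j\binom mj b_{1+j},\qquad R_m(G)=\|D_m\|^2 .
\end{equation}
The two expressions for $b_s$ agree by the heat equation. By Tweedie's formula, $b_1(t)$ is the Bayes correction at quantile $t$, and the Bayes risk is $R_{\rm B}(G)=1-\|b_1\|^2$. The following reduction shows that $R_m(G)$ is the excess risk of order $m$.

\begin{proposition}\label{prop:limit}
Suppose that the empirical distribution $G_p$ of $\mu_1,\dots,\mu_p$ converges weakly to $G$. Then $\|\beta(\mu)-b_1\|\to0$, the risk of the oracle tends to $R_{\rm B}(G)$, and for each fixed $m$
\begin{equation}\label{eq:limit}
\bigl(\E\|\tilde\mu^{(m)}-\mu\|^2\bigr)^{1/2}-\bigl(R_{\rm B}(G)+R_m(G)\bigr)^{1/2}\to0 .
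\end{equation}
If also $\|\mu\|=O(1)$ and $\sup_x|G_p(x)-G(x)|=O(p^{-\delta})$ for some $\delta>0$, then there is $c>0$ such that \eqref{eq:limit} holds uniformly over $m\le c\log p$.
\end{proposition}

In the limit, then, the bootstrap sees $b_2,\dots,b_{m+1}$, passes a polynomial in $s$ through them, and evaluates it at $s=1$. All proofs not given in the text are in the appendix.

\subsection{When Iteration Diverges}

Let $M(\theta)=\int e^{\theta\mu}\,dG(\mu)$, and for complex $\sigma$ let
\[
U(\sigma)=-1-\int_0^1\log|u-\sigma|\,du .
\]
On $[0,1]$, $U$ is the binary entropy function.

\begin{theorem}\label{thm:exp}
Suppose that $M$ is finite on $\mathbb R$, and hence entire. Then
\[
\lim_{m\to\infty}\frac1m\log\bigl(1+R_m(G)\bigr)=\gamma(G):=
\max\Bigl\{0,\ \sup_{\theta:\,M(\theta)=0}\ \sup_{\ell>0}\ \bigl[2U(2\ell/\theta^2)-\ell\bigr]\Bigr\}.
\]
Moreover, $\gamma(G)>0$ if and only if $M$ has a zero with $|\Im\theta|<|\Re\theta|$.
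\end{theorem}

The limit is along all $m$, so when $\gamma(G)>0$ no choice of large orders escapes the divergence. Under the second set of conditions in Proposition~\ref{prop:limit}, the estimator of order $\lfloor c\log p\rfloor$ then has risk $p^{c\gamma(G)+o(1)}$, against $1$ for no correction at all.

The criterion is unchanged when the effects are rescaled. It therefore applies to arbitrarily weak signals. The variable $\ell$ locates the damage, which occurs at ranks with tail probability about $e^{-\ell m}$. These are the extreme ranks that the correction is meant for.

\subsection{When Iteration Converges}

Let $v(G)$ be the infimum of those $v>0$ such that, for almost every $t$, the function $s\mapsto Q_s(t)$ continues holomorphically from $(v,\infty)$ to the half-plane $\Re s>v$. For $a>0$, let $G^a$ be the law of $a\mu$ when $\mu\sim G$.

\begin{theorem}\label{thm:poly}
Suppose that $G$ has bounded support and that, for some $\alpha>\pi/4$, $M$ has no zero with $|\arg\theta|<\alpha$ or $|\arg(-\theta)|<\alpha$. Then $v(G)<\infty$, and for every $a>0$
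\[
\limsup_{m\to\infty}\frac{\log R_m(G^a)}{\log m}\le2\bigl(a^2v(G)-1\bigr),
\]
with equality if $v(G)>0$. If the support of $G$ is disconnected, then $v(G)>0$.
\end{theorem}

Thus $a^*=v(G)^{-1/2}\in(0,\infty]$ is a critical signal strength. For $a<a^*$ the excess risk tends to zero polynomially in $m$. Under the second set of conditions in Proposition~\ref{prop:limit}, every sequence of orders $m\to\infty$ with $m\le c\log p$ then attains the oracle risk. For $a>a^*$ the excess risk is unbounded.

\section{Smoothing, and an Extension to Dependent Statistics}\label{sec:smooth}

Simon and Simon display smoothed versions of their estimates. We now show that suitable smoothing removes both kinds of divergence. Let $\Pi_n$ be the orthogonal projection of $\mathbb R^p$ onto polynomials of degree less than $n$ in the rank $k$. The smoothed estimator of $\mu_{i(k)}$ is
\[
z_{(k)}-\bigl(\Pi_n\hat\beta^{(m)}\bigr)_k .
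\]
In this section we allow $\xi\sim N(0,\Sigma)$ for any known nonsingular correlation matrix $\Sigma$. Both $\beta$ and $P$ are defined with this noise.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $C$ such that for all $\mu$, all $\Sigma$, all $2\le n\le p/4$ and all $m\ge n+6$,
\begin{equation}\label{eq:smooth}
\E\bigl\|\Pi_n\hat\beta^{(m)}-\Pi_n\beta(\mu)\bigr\|^2\le(n\log m)^{Cn}\left(\frac1{m^2}+\frac{\|\Sigma\|_{\rm op}}p\right).
\end{equation}
Suppose that $G_p$ converges weakly to an arbitrary distribution $G$, that $n\to\infty$, and that the right side of \eqref{eq:smooth} tends to zero. Then the risk of the smoothed estimator is at most $R_{\rm B}(G)+o(1)$. If $\Sigma=I$, then in addition $\E\|\Pi_n\hat\beta^{(m)}-\beta(\mu)\|^2\to0$.
\end{theorem}

No moment condition on $G$ is needed, and the computation does not require nested resampling. Simulate a chain $z^0=z,z^1,\dots,z^m$ by adding fresh noise at each step. Let $e^j$ be the vector $z^j-z^{j-1}$, listed in increasing order of $z^j$. Given $z$, the sum $\sum_{j\ge1}(-1)^{j-1}\binom mje^j$ is unbiased for $\hat\beta^{(m)}$ and has mean squared norm at most $4^m$. Averaging $B$ chains therefore adds at most $4^m/B$ to \eqref{eq:smooth}. For $\Sigma=I$, the choices $m=\lfloor\frac12\log p\rfloor$, $B=p$ and $n=\lfloor\sqrt{\log\log p}\rfloor$ attain the oracle risk for every $G$, in polynomial time.

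\section{Examples}

\subsection{Gaussian Effects}

If $G=N(0,\tau)$ with $\tau\ge0$, then $b_s(t)=\Phi^{-1}(t)/\sqrt{s+\tau}$ and
\[
R_m(G)^{1/2}=\frac1{\sqrt\pi}\int_0^\infty x^{-1/2}e^{-(1+\tau)x}(1-e^{-x})^m\,dx .
\]
Every fixed order is inconsistent, but the excess risk decreases to zero. Under the global null, $R_1=0.086$ and $R_2=0.027$. This accounts for most of the risks $0.10$ and $0.04$ in Table~1 of \citet{simon2013}.

\subsection{Sparse Effects}

\begin{corollary}
Let $\epsilon^*=1/(1+e^\pi)$.
\begin{enumerate}
\item Let $G=(1-\epsilon)\delta_0+\epsilon\delta_a$ with $0<\epsilon\le1/2$ and $a>0$. Then $R_m$ grows exponentially if and only if $\epsilon<\epsilon^*$. If $\epsilon>\epsilon^*$, there is $a^*(\epsilon)\in(0,\infty)$ such that $\limsup_m\log R_m/\log m=2\{(a/a^*)^2-1\}$.
\item Let $G=(1-\epsilon)\delta_0+\epsilon N(0,\tau)$ with $0<\epsilon<1$ and $\tau>0$. Then $R_m$ grows exponentially if and only if $\epsilon<1/2$.
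\item Among distributions on $[-A,A]$, $A>0$, those with $\gamma(G)>0$ form an open dense set in the weak topology.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\omega_k=\log\{(1-\epsilon)/\epsilon\}+(2k+1)\pi\ii$ for $k\in\mathbb Z$. The zeros of $M$ solve $a\theta=\omega_k$ in part 1 and $\tau\theta^2/2=\omega_k$ in part 2. Now apply Theorems~\ref{thm:exp} and~\ref{thm:poly}.

In part 3, openness follows from Hurwitz's theorem. For density, let $G_0$ have finite support in $(-A,A)$, with mass $q$ at its largest point $x_0$, and let $G=(1-\epsilon)G_0+\epsilon\delta_A$. Put $\theta=\{\log(q/\epsilon)+\omega\}/(A-x_0)$. As $\epsilon\to0$, $e^{-\theta x_0}M(\theta)\to q(1+e^\omega)$ locally uniformly in $\omega$. Hence $M$ has a zero with bounded imaginary part and with real part tending to infinity.
\end{proof}

The illustration in Section~2.4 of \citet{simon2013} ($\epsilon=0.01$, $a=6$) and their fourth simulation scenario (a Gaussian slab with $\epsilon=0.1$) both lie in the exponentially divergent regime.

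\section{Discussion}

The iterated bootstrap does not in general approach the selection bias oracle. Whether it does is an analytic property of the unknown distribution of effects, and sparsity works against it. Smoothing across ranks removes this dependence, so it is best regarded as part of the method.

These results concern high orders and do not conflict with good performance at order two. The divergence can be slow: for $\epsilon=0.01$ and $a=6$ the formula gives $\gamma\approx0.003$. Theorem~\ref{thm:smooth} establishes consistency of a procedure built on resampling, and we do not claim that it matches the rates of the best empirical Bayes estimators. When the infimum of the angles between the zeros and the real axis is exactly $45^\circ$, Theorem~\ref{thm:exp} rules out exponential growth, but we have not decided convergence. We have also not treated $a=a^*$.

\section{Appendix}

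Below, $C$ denotes a constant that may change from line to line, $\bar\Phi=1-\Phi$, and square roots are principal. Note that $F_s(x)=\int\Phi((x-\mu)/\sqrt s)\,dG(\mu)$ is holomorphic for $\Re s>0$ and $x\in\mathbb C$.

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Let $\nu\in\mathbb R^p$ and let $H$ be a distribution. Write $F,f,Q,b$ for the functions $F_1,f_1,Q_1,b_1$ formed from $H$, and $F^\nu,f^\nu$ for those formed from the empirical distribution of $\nu$. Put
\[
\Delta=\sup|F^\nu-F|+\sup|f^\nu-f|+p^{-1/2}.
\]
Let $0<\eta<1/4$, and suppose that both distributions put mass at most $\eta/2$ outside $[-A,A]$. We claim that
\begin{equation}\label{eq:compare}
\|\beta(\nu)-b\|^2\le C\sqrt\Delta\,(A+\eta^{-1/2})+C\sqrt\eta .
\end{equation}

Take $z=\nu+\xi$. By Jensen's inequality, $\beta=\beta(\nu)$ and $b$ have second moments at most $1$ and fourth moments at most $3$ on $(0,1)$. For $t=k/p$ with $0<k<p$,
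\[
\int_0^t\beta=\frac1p\E\sum_i\xi_i1\{z_i\le z_{(k)}\},\qquad \int_0^tb=-f(Q(t)).
\]
Replacing $z_{(k)}$ by $Q(t)$ turns the first expression into $-f^\nu(Q(t))$. It changes $|\#\{i:z_i\le Q(t)\}-k|$ indicators, a number with mean at most $p\Delta$. Cauchy--Schwarz, used here and between grid points, gives
\begin{equation}\label{eq:primitive}
\sup_t\Bigl|\int_0^t(\beta-b)\Bigr|\le C\sqrt\Delta .
\end{equation}

Both $\E z_{(k)}$ and $\E\nu_{i(k)}$ are nondecreasing in $k$. For the latter, condition on the order statistics and on the pair of indices occupying ranks $k$ and $k+1$. Assigning the larger mean to the larger observation has the greater likelihood. Similarly, $b$ is the difference of the nondecreasing functions $Q(t)$ and $\E_H[\mu\mid z=Q(t)]$.

The monotone coupling minimizes squared distance. Each of these four monotone functions is therefore within $L^2$ distance $2$ of the quantile function of $\nu$ or of $H$, and so is bounded by $A+C\eta^{-1/2}$ on $[\eta,1-\eta]$. On that interval $\beta-b$ has supremum and total variation at most $C(A+\eta^{-1/2})$. Integration by parts with \eqref{eq:primitive} gives the first term of \eqref{eq:compare}. The fourth moments bound the integral over the two remaining intervals by $C\sqrt\eta$.

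Now take $\nu=\mu+\sqrt j\,\xi'$ with $\xi'\sim N(0,I)$, and $H=G*N(0,j)$, for $j\ge0$. The empirical distribution function of independent variables has expected uniform deviation $O(p^{-1/2})$ from its mean. Since convolution contracts the supremum norm, $\E\Delta\le\epsilon_p$ for a sequence $\epsilon_p\to0$ that does not depend on $j$. Tightness, \eqref{eq:compare} and $\|\beta-b\|\le2$ give
\[
\E\|\beta(\nu)-b_{1+j}\|^2\to0 .
\]
Under the additional conditions, $\epsilon_p$ may be taken to be $Cp^{-\min(\delta,1/2)}$, and Chebyshev's inequality supplies a random $A$ with $\E A^2\le C(1+j)/\eta$. With $\eta=\epsilon_p^{1/2}$, the last expectation is at most $C(1+j)^{1/2}\epsilon_p^{1/4}$.

For $j\ge1$, $P^{j-1}\beta(z)$ is the conditional expectation of such a $\beta(\nu)$ given the data. Hence \eqref{eq:boot} gives $\E\|\hat\beta^{(m)}-\beta(\mu)+D_m\|^2\to0$. Under the additional conditions this quantity is at most $C4^mm^{1/2}\epsilon_p^{1/4}$, which tends to zero uniformly over $m\le c\log p$ when $c$ is small.

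Finally, the vector $e_k=z_{(k)}-\mu_{i(k)}$ has mean $\beta(\mu)$, and $\E\|e\|^2=1$. The oracle therefore has risk $1-\|\beta(\mu)\|^2$, and $\E\|e-\beta(\mu)+D_m\|^2=1-\|\beta(\mu)\|^2+R_m$. The triangle inequality gives \eqref{eq:limit}.\qed

\subsection{A Contour Integral}

We use the N\"orlund--Rice representation of finite differences \citep{flajolet1995}. The kernel
\[
K_m(s)=\frac{m!}{\prod_{j=0}^m(1+j-s)}
\]
has residue $-(-1)^j\binom mj$ at $s=1+j$. Let $c>0$ be a noninteger. If $g$ is holomorphic and $O(|s|^{m-1})$ on $\Re s\ge c$, then
\begin{equation}\label{eq:rice}
\sum_{j:\,1+j>c}(-1)^j\binom mjg(1+j)=\frac1{2\pi\ii}\int_{c-\ii\infty}^{c+\ii\infty}g(s)K_m(s)\,ds .
\end{equation}
On this line,
\begin{equation}\label{eq:line}
|K_m(c+\ii\tau)|=|K_m(c)|\prod_{j=0}^m\Bigl(1+\frac{\tau^2}{(1+j-c)^2}\Bigr)^{-1/2},\qquad |K_m(c)|\le C_c\,m^{c-1},
\end{equation}
because $K_m(c)=\Gamma(1-c)\,m!/\Gamma(m+2-c)$. The constant $C_c$ is bounded for $0<c\le1/2$.

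We also need $K_m$ when $s$ is of order $m$. Off the real axis $U=\Re W$, where
\[
W(\sigma)=-\sigma\log(-\sigma)-(1-\sigma)\log(1-\sigma),\qquad W'(\sigma)=\log(1-1/\sigma).
\]
Comparing sums with integrals gives, for $s/m$ bounded,
\begin{equation}\label{eq:kernel}
|K_m(s)|=m^{O(1)}e^{mU(s/m)},\qquad
\binom mj\le m^Ce^{mU((1+j)/m)},\qquad
\frac{K_m'(s)}{K_m(s)}=W'(s/m)+O(1/m).
\end{equation}
The first estimate requires $\operatorname{dist}(s,\mathbb Z)\ge1/4$, and the last requires $s/m$ to stay away from the real axis.

For $0<c<\log2$ let $\Omega_c=\{U>c\}$. The function $U$ is strictly decreasing in $|\Im\sigma|$, equals the entropy on $[0,1]$, and is negative elsewhere on $\mathbb R$. So $\Omega_c$ is a Jordan domain bounded by two smooth graphs over an interval, and its closure is a compact subset of the right half-plane.

Suppose that $g$ is holomorphic and $O(m^C)$ within distance $1$ of $m\overline\Omega_c$. Integrate $gK_m$ around the boundary, moved by at most $1$ at its two real crossings to avoid the integers. By \eqref{eq:kernel},
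\begin{equation}\label{eq:level}
\Bigl|\sum_{j:\,1+j\in m\Omega_c}(-1)^j\binom mjg(1+j)\Bigr|\le m^{C'}e^{mc}.
\end{equation}
Any residues gained or lost in moving the contour obey the same bound.

\subsection{Proof of Theorem~\ref{thm:exp}: Upper Bound}

If $\Re\sigma\le0$ then $|u-\sigma|\ge u$ on $[0,1]$, so $U(\sigma)\le0$. Also $U(\ell\sigma)=\ell\log(1/\ell)\Re\sigma+O(\ell)$ as $\ell\downarrow0$. Hence $\gamma(G)>0$ exactly when some zero has $\Re\theta^2>0$. This is the last assertion of the theorem.

By reflection it suffices to treat $t\ge1/2$ together with the zeros that have $\Re\theta>0$. Write $t=1-e^{-L}$ and regard $Q_s$, $b_s$ and $D_m$ as functions of $L$. Let
\[
\mathcal Z=\{\theta^2/2:\ M(\theta)=0,\ \Re\theta>0\},\qquad
V(\ell)=\max\Bigl\{0,\ \sup_{\kappa\in\mathcal Z}U(\ell/\kappa)\Bigr\}.
\]
The set $\mathcal Z$ has no real points and no finite accumulation points. Since $U$ is continuous and $U(0)=0$, $V$ is continuous. We must show that
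\begin{equation}\label{eq:goal}
\frac1m\log\Bigl(1+\int_{\log2}^\infty D_m(L)^2e^{-L}\,dL\Bigr)\to\sup_{\ell>0}\{2V(\ell)-\ell\}.
\end{equation}

\paragraph{Truncation.}
Let $D_m^c$ be the part of the sum in \eqref{eq:D} with $1+j\in m\Omega_c$. Since $\sqrt s\,b_s$ is a conditional expectation of a standard normal variable, $\int_Tb_s^2\,dt\le C|T|\log(e/|T|)$ for $s\ge1$ and measurable $T\subset(0,1)$. Thus $L>2m$ contributes at most $m^C4^me^{-2m}=o(1)$ to the integral in \eqref{eq:goal}. For a fixed interval $J\subset(0,\infty)$, the same bound and \eqref{eq:kernel} give
\begin{equation}\label{eq:discard}
\int_{mJ}|D_m-D_m^c|^2e^{-L}\,dL\le m^Ce^{m(2c-\inf J)} .
\end{equation}
Fix $c_0\in(0,\log2)$.

\paragraph{Central ranks.}
Put $y=\Phi^{-1}(t)\ge0$, $w=s^{-1/2}$ and $y'=y+x/(1+y)$. The functions $x\mapsto\bar\Phi(y')/\bar\Phi(y)-1$ are uniformly bounded on the complex disc $|x|\le1$, and their derivatives at $0$ are bounded away from zero. So on some smaller disc, independent of $y$, each has exactly one zero and is uniformly bounded away from zero on the boundary.

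For $\Re s>0$ and $(1+y)|w|\le1$, the identity
\[
\bar\Phi(y'-w\mu)-\bar\Phi(y')=w\phi(y')\int_0^\mu e^{y'wu-w^2u^2/2}\,du
\]
and the finiteness of $\int|\mu|e^{|\mu|}dG$ give
\[
|1-F_s(\sqrt s\,y')-\bar\Phi(y')|\le C(1+y)|w|\,\bar\Phi(y).
\]
When $(1+y)|w|$ is small enough, Rouch\'e's theorem gives a unique $x$ in the smaller disc with $F_s(\sqrt s\,y')=t$. It is holomorphic in $s$. By uniqueness it is real for real $s$, so it continues $Q_s(t)$.

Since $y^2\le2L$, there is $\ell_*>0$ such that for $\log2\le L\le\ell_*m$ and large $m$, $Q_s$ is holomorphic and $O(m)$ on $m\Omega_{c_0/2}$. Cauchy's estimate and \eqref{eq:level} give $|D_m^{c_0}(L)|\le m^Ce^{mc_0}$ in this range.

\paragraph{Extreme ranks.}
For $\Re\theta>0$ and $\Re h\ge0$ put
\[
\Psi(\theta,h)=\int_{\mathbb R}e^{\theta u-hu^2/2}\,G\bigl((u,\infty)\bigr)\,du .
\]
As $h\to0$ this converges locally uniformly to $\Psi(\theta,0)=M(\theta)/\theta$. Convolving the survival function of $G$ with the normal density gives
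\[
1-F_s(s\theta)=(2\pi s)^{-1/2}e^{-s\theta^2/2}\Psi(\theta,1/s).
\]
Hence $Q_s(L)=s\theta$, where $\theta$ solves
\begin{equation}\label{eq:root}
\frac s2(\theta^2-\vartheta^2)=\log\Psi(\theta,1/s),\qquad
\vartheta=\vartheta(s,L)=\sqrt{\frac{2L-\log(2\pi s)}s}.
\end{equation}
From now on $\rho=(\log m)^2$ and $m$ is large.

\begin{lemma}\label{lem:root}
Consider a connected set of pairs $(s,L)$ with $s/m$ and $L/m$ in a fixed compact subset of the right half-plane. Suppose that on this set $\Psi(\cdot,1/s)$ has no zero within $2c_1\rho/m$ of $\vartheta$, for a constant $c_1>0$, and that $\log\Psi(\vartheta,1/s)$ has a continuous branch of size $O(\log m)$. Then \eqref{eq:root} has exactly one root within $c_1\rho/m$ of $\vartheta$. This root is $\vartheta+O(\log m/m)$ and is holomorphic in $(s,L)$. It equals $Q_s(L)/s$ when $s$, $L$ and the branch are real.
\end{lemma}

\begin{proof}
By Hurwitz's theorem, $\Psi(\cdot,1/s)$ is locally the product of a monic polynomial of bounded degree and a function with bounded holomorphic logarithm. So $\log\Psi$ varies by $O(1)$ on the disc in question. On its boundary the left side of \eqref{eq:root} has modulus of order $\rho$, and the right side is $O(\log m)$. Rouch\'e's theorem gives one simple root, and \eqref{eq:root} itself then bounds $\theta-\vartheta$. The remaining claims follow from the implicit function theorem and conjugation symmetry.
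\end{proof}

Fix a real $\ell_0>0$, and write $s=m\sigma$ and $L=m\ell$. Then $\Psi(\vartheta,1/s)\to\Psi(\sqrt{2\ell/\sigma},0)$, and the limit vanishes exactly when $\sigma=\ell/\kappa$ for some $\kappa\in\mathcal Z$. It is positive for real arguments. The lemma therefore applies for $\sigma$ in a thin rectangle around $\overline\Omega_{c_0}\cap\mathbb R$ and $\ell$ in a small closed disc $\mathcal D$ centered at $\ell_0$. This extends $D_m^{c_0}(m\ell)$ holomorphically to $\mathcal D$, and each $b_{1+j}$ occurring in it is $O(m)$.

Let $\ell_1\in\mathcal D$ and $\max\{c_0,V(\ell_1)\}<c'<c<\log2$. Such numbers exist because $\ell_1/\kappa\ne1/2$ for all $\kappa$. For $\ell$ near $\ell_1$, the limit above has no zero on the simply connected set $\overline\Omega_{c'}$. The lemma continues $Q_s$ to $m\Omega_{c'}$, so \eqref{eq:level} bounds $D_m^c$ by $m^Ce^{mc}$. The terms of $D_m^{c_0}-D_m^c$ obey the same bound by \eqref{eq:kernel}. By compactness,
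\begin{equation}\label{eq:upper}
|D_m^{c_0}(m\ell)|\le\exp\bigl(m\max\{c_0,V(\ell)\}+o(m)\bigr)\quad\text{uniformly on }\mathcal D .
\end{equation}
Cover $[\ell_*,2]$ by finitely many such discs, use \eqref{eq:discard} and the bound for central ranks, and let $c_0\downarrow0$. This proves the upper bound in \eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:exp}: Lower Bound}

At real $\ell$, the contributions of different zeros can cancel. We therefore evaluate $D_m^{c_0}$ at a complex $\ell$ where one zero dominates, and return to the real axis by subharmonicity.

\paragraph{Step 1: a dominant zero.}
Near a real point where $V>0$, only finitely many of the harmonic functions $\ell\mapsto U(\ell/\kappa)$ can attain the maximum. They are distinct, since $\partial_\ell^2W(\ell/\kappa)=-1/\{\ell(\kappa-\ell)\}$. The difference of any two either has isolated real zeros, or vanishes on the real axis and has a normal derivative with isolated zeros. Outside a discrete set of real centers, each difference thus has a strict sign on a small open upper half-disc.

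Choose such a center $\ell_0$ with $V(\ell_0)>0$, and choose $0<c_0<V(\ell_0)$. Shrink $\mathcal D$ so that $V>c_0$ on $\mathcal D$, a single $\kappa=\theta_0^2/2$ is the strict maximizer throughout the open upper half $\mathcal D^+$, and $\ell/\kappa$ is nonreal on $\mathcal D$. For $\ell\in\mathcal D^+$ put
\[
\sigma_0=\ell/\kappa,\qquad\eta=W'(\sigma_0),\qquad\zeta=-\eta/\kappa .
\]
Both $\eta\sqrt{\sigma_0}$ and $\zeta$ are nonconstant holomorphic functions of $\ell$. We can therefore fix $\ell\in\mathcal D^+$ with
\begin{equation}\label{eq:generic}
\Re\bigl(\eta\sqrt{\sigma_0}/\theta_0\bigr)\ne0,\qquad\zeta\notin\mathbb Z .
\end{equation}
In Steps 2 to 4 we take $L=m\ell$ and prove that
\begin{equation}\label{eq:point}
|D_m^{c_0}(m\ell)|=\exp\bigl(mV(\ell)+O(\sqrt m)\bigr).
\end{equation}

\paragraph{Step 2: splitting a multiple zero.}
Let $\theta_0$ have multiplicity $r$. Expanding $e^{-hu^2/2}$ in the definition of $\Psi$ gives
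\[
\Psi(\theta,h)=\sum_{k=0}^r\frac{(-h/2)^k}{k!}\,\partial_\theta^{2k}\Psi(\theta,0)+O(|h|^{r+1}).
\]
It follows that $h^{-r/2}\Psi(\theta_0+\sqrt h\,x,h)=A\,\mathrm{He}_r(x)+O(|h|^{1/2})$ locally uniformly in $x$, with $A\ne0$. The Hermite polynomial $\mathrm{He}_r=e^{-\partial_x^2/2}x^r$ has distinct real zeros $x_1,\dots,x_r$. So for $s/m$ near $\sigma_0$, the $r$ zeros of $\Psi(\cdot,1/s)$ near $\theta_0$ are holomorphic functions of $s$ satisfying
\[
\theta_k(s)=\theta_0+x_ks^{-1/2}+O(1/m),\qquad\theta_k'(s)=O(m^{-3/2}).
\]
In a fixed neighborhood of $\theta_0$ we have $\Psi(\theta,1/s)=e^{g(\theta,s)}\prod_k(\theta-\theta_k(s))$, with $g$ holomorphic and bounded.

The function $\vartheta-\theta_k$ converges to $\sqrt{2\ell/\sigma}-\theta_0$, which has a simple zero at $\sigma_0$. It therefore has exactly one zero $s_k$ with $s_k/m$ near $\sigma_0$, and $|\vartheta-\theta_k|\asymp|s-s_k|/m$ in that neighborhood. Taylor expansion gives
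\begin{align*}
s_k&=m\sigma_0-2x_k\sqrt{m\sigma_0}/\theta_0+O(\log m),\\
mU(s_k/m)&=mV(\ell)-2x_k\sqrt m\,\Re\bigl(\eta\sqrt{\sigma_0}/\theta_0\bigr)+O(\log m).
\end{align*}
By \eqref{eq:generic}, one of these values exceeds all the others by a positive multiple of $\sqrt m$. Label it $k=1$.

\paragraph{Step 3: the contour.}
Let
\[
c_m=U(s_1/m)-\frac{|\eta|\rho}{2m},\qquad \mathcal O=m\Omega_{c_m}\setminus\{|s-s_1|\le\rho\}.
\]
For $|s-s_1|\le4\rho$ we have $W'(s/m)=\eta+O(m^{-1/2})$. In this disc the boundary of $m\Omega_{c_m}$ is thus a $C^1$-small perturbation of the line $\Re\eta(s-s_1)=-|\eta|\rho/2$. So $\mathcal O$ is a Jordan domain. Its boundary consists of part of the level curve and a circular arc $\mathcal A$, along which $\arg\eta(s-s_1)$ runs through $0$ between the values $\pm2\pi/3+o(1)$.

We check the hypotheses of Lemma~\ref{lem:root} on $\overline{\mathcal O}$. Choose $c_2\in(c_0,V(\ell))$ so that $\sigma_0$ is the only point $\ell/\kappa'$, $\kappa'\in\mathcal Z$, in $\overline\Omega_{c_2}$. Every point of $\overline{\mathcal O}$ is at least $\rho$ from $s_1$, and by Step 2 at least a multiple of $\sqrt m$ from the other $s_k$. This gives the required distance from the zeros.

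Next, $\Psi(\vartheta,1/s)/\prod_k\{(s-s_k)/m\}$ converges uniformly on $\overline\Omega_{c_2}$ to a function without zeros, so it has a bounded logarithm. Each $s_k$ with $k\ne1$ is joined to infinity outside $\overline{\mathcal O}$ by a vertical ray. For $s_1$, use a segment of length $3\rho/4$ in the direction $-\bar\eta$, followed by a vertical ray. Each $\arg(s-s_k)$ therefore has a bounded branch on $\overline{\mathcal O}$, and $\log\Psi(\vartheta,1/s)=O(\log m)$.

The lemma now continues $Q=Q_s(L)$ to $\overline{\mathcal O}$. Apply the residue theorem with $b_s\,ds=2\,dQ$. Estimating the level curve and the omitted terms as in \eqref{eq:level} and \eqref{eq:upper}, we obtain
\begin{equation}\label{eq:arc}
D_m^{c_0}(m\ell)=-\frac1{\pi\ii}\int_{\mathcal A}K_m(s)\,dQ+O(m^Ce^{mc_m}).
\end{equation}
The error is at most $m^Ce^{-|\eta|\rho/2}|K_m(s_1)|$. This is smaller than $|K_m(s_1)|$ by more than any power of $m$.

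\paragraph{Step 4: the arc.}
Use the local coordinate $u=s(\theta^2-\theta_1(s)^2)/2$ on the region $|s-s_1|\le4\rho$, $|u|\le4|\kappa|\rho$. There the factors $\theta-\theta_k(s)$ with $k\ne1$ have size of order $m^{-1/2}$ and vary by $O(\rho/m)$. By Step 2,
\begin{align*}
\Psi(\theta,1/s)&=A_m\,u\,e^{\epsilon_1},\\
s(\theta_1(s)^2-\vartheta^2)/2&=\kappa(s-s_1)+\epsilon_2,\\
s\theta&=s\theta_1(s)+u/\theta_0+\epsilon_3 .
\end{align*}
Here $A_m$ is a constant with $\log|A_m|=O(\log m)$, and each $\epsilon_k$ is holomorphic in $(s,u)$ and $O(m^{-1/3})$. For the second line, note that the left side vanishes at $s_1$ and has derivative $\kappa+O(m^{-1/2})$.

On $\mathcal A$, equation \eqref{eq:root} gives $u=-\kappa(s-s_1)+O(\log m)$. The image of $\mathcal A$ therefore lies in the slit annulus
\[
\mathcal S=\{u:\ |\arg(\zeta u)|<\pi,\ 1/2<|u|<2|\kappa|\rho\}.
\]
Its endpoints have $|u|\sim|\kappa|\rho$ and $\arg(\zeta u)=\pm2\pi/3+o(1)$. Fix a branch of $\log u$ on $\mathcal S$. Equation \eqref{eq:root} becomes
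\[
\kappa(s-s_*)=\log u-u+\epsilon_1-\epsilon_2,\qquad s_*=s_1+\kappa^{-1}\log A_m=s_1+O(\log m),
\]
where $\log A_m$ is determined by the branch in Step 3. By Rouch\'e's theorem, for every $u\in\mathcal S$ this has a unique solution $s(u)$ with $|s-s_1|<3\rho$. The solution is holomorphic, and $s(u)=s_*+(\log u-u)/\kappa+O(m^{-1/3})$. The last estimate in \eqref{eq:kernel} now gives
\[
K_m(s(u))=K_m(s_*)\,u^{-\zeta}e^{\zeta u}\,(1+o(1))\quad\text{uniformly on }\mathcal S .
\]

Split $dQ=d(s\theta_1(s))+d(u/\theta_0+\epsilon_3)$. The first part is holomorphic across the disc $|s-s_1|\le\rho$. For it we replace $\mathcal A$ by its chord, on which $|K_m|\le m^Ce^{mc_m}$, and it joins the error in \eqref{eq:arc}.

For the second part, deform the path within $\mathcal S$ so that it runs radially in to $|u|=1$, along the unit circle, and radially out. On this path $\frac d{du}\epsilon_3(s(u),u)=o(1)$ by Cauchy's estimate. On the two rays $\Re\zeta u\le-|\zeta u|/3$. Dominated convergence and Hankel's formula for $1/\Gamma$ show that the second part is
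\[
\frac{K_m(s_*)}{\theta_0}\left(\pm\frac{2\pi\ii\,\zeta^{\zeta-1}}{\Gamma(\zeta)}+o(1)\right).
\]
The constant is nonzero by \eqref{eq:generic}. Since $|K_m(s_*)|=m^{O(1)}|K_m(s_1)|=e^{mV(\ell)+O(\sqrt m)}$, this proves \eqref{eq:point}.

\paragraph{Step 5: back to real ranks.}
The function $h_m(\lambda)=D_m^{c_0}(m\lambda)e^{-mW(\lambda/\kappa)}$ is holomorphic on the closure of $\mathcal D^+$. By \eqref{eq:upper}, $\log|h_m|\le o(m)$ there. By \eqref{eq:point}, $\log|h_m(\ell)|\ge-o(m)$.

Let $J$ be the real diameter of $\mathcal D$, and let $\omega$ be harmonic measure on $\partial\mathcal D^+$ seen from $\ell$. Subharmonicity gives $\int_J\log|h_m|\,d\omega\ge-o(m)$. The measure $\omega$ has positive mass and bounded density on $J$. Jensen's inequality therefore gives $\int_J|h_m|^2\,d\lambda\ge e^{-o(m)}$, and so
\[
\int_{mJ}|D_m^{c_0}(L)|^2e^{-L}\,dL\ge\exp\Bigl(m\min_{\lambda\in J}\{2V(\lambda)-\lambda\}-o(m)\Bigr).
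\]
If $\mathcal D$ is small enough, \eqref{eq:discard} is exponentially smaller than this, and we may replace $D_m^{c_0}$ by $D_m$. The disc can be arbitrarily small, and the admissible centers are dense in $\{V>0\}$. This proves the lower bound in \eqref{eq:goal} whenever its right side is positive. Otherwise the right side is zero and the lower bound is trivial.\qed

\subsection{Proof of Theorem~\ref{thm:poly}}

The hypotheses are invariant under scaling and $v(G^a)=a^2v(G)$, so we take $a=1$. Let $G$ be supported in $[-A,A]$, and assume without loss that $\alpha<\pi/2$. We use two classical results.

\emph{Schottky's theorem} \citep{ahlfors1938}. If $g$ is holomorphic on the unit disc and omits $0$ and $1$, then $\log|g(x)|\le\frac{1+|x|}{1-|x|}\,(7+\log^+|g(0)|)$.

\emph{Carlson's theorem} \citep[Chapter~9]{boas1954}. Let $g$ be holomorphic and of exponential type on $\Re s\ge0$, with $|g(\ii\tau)|\le Ce^{c|\tau|}$ for some $c<\pi$. If $g$ vanishes at the nonnegative integers, then $g\equiv0$.

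\paragraph{Step 1: moments in the zero-free sector.}
There is $C_0\ge A$ such that
\begin{equation}\label{eq:moments}
|\log M(\theta)|\le C_0|\theta|,\qquad|M^{(k)}(\theta)|\le C_0^k\,|M(\theta)|\qquad(|\arg\theta|\le\pi/4,\ k\ge0).
\end{equation}
To see this, consider the functions $\theta\mapsto x^{-1}\log M(x\theta)$, $x>0$, on $\{1/2<|\theta|<2,\ |\arg\theta|<\alpha\}$. Their real parts are at most $2A$, and their values at $1$ are bounded by $A$. The Borel--Carath\'eodory inequality gives the first bound on every smaller sector. Cauchy's estimate then gives $|M'/M|\le C$ on every smaller sector.

If $1\le k\le c|\theta|$ with $c$ small, Cauchy's estimate on a circle of radius $k$ gives $|M^{(k)}/M|\le k!\,e^{Ck}/k^k\le e^{Ck}$. If $k>c|\theta|$, use $|M^{(k)}|\le A^ke^{A|\theta|}$ and $|M|\ge e^{-C|\theta|}$. This proves \eqref{eq:moments}. Expanding in a Taylor series, we deduce that for $g$ holomorphic on $|u|\le2C_0$,
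\begin{equation}\label{eq:tilt}
\Bigl|\int g(\mu)e^{\theta\mu}\,dG(\mu)\Bigr|\le2\,|M(\theta)|\max_{|u|\le2C_0}|g(u)|\qquad(|\arg\theta|\le\pi/4).
\end{equation}

\paragraph{Step 2: continuation for large $|s|$, uniformly in the rank.}
Let $y=\Phi^{-1}(t)\ge0$ and $\lambda=\phi(y)/\bar\Phi(y)\ge\sqrt{2/\pi}$. Then $\bar\Phi(y+x)=\bar\Phi(y)e^{-yx-x^2/2}\E e^{-xY}$, where $Y>0$ has density proportional to $e^{-yu-u^2/2}$. The variable $Y$ has mean $\lambda-y$ and is stochastically smaller than a half-normal variable. Hence, uniformly in $y\ge0$,
\[
\bar\Phi(y+x)=\bar\Phi(y)\,e^{-\lambda x}\,\bigl(1+O(|x|^2)\bigr)\qquad(x\in\mathbb C,\ |x|\le1).
\]
Let $\Re s>0$, $w=s^{-1/2}$ and $\theta=\lambda w$. For $|q|\le C_0+1$ and $|w|$ small, \eqref{eq:tilt} gives
\[
1-F_s(\sqrt s\,y+q)=\bar\Phi(y)\,e^{-\theta q}M(\theta)\,(1+\mathcal E),\qquad\mathcal E=O(|w|^2),
\]
with $\mathcal E$ holomorphic in $(q,s)$. We therefore solve
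\[
q=\theta^{-1}\log M(\theta)+\theta^{-1}\log(1+\mathcal E).
\]
The last term is $O(|w|)$. By \eqref{eq:moments} and Rouch\'e's theorem there is a unique root with $|q|<C_0+1$. It is holomorphic in $s$ and real for real $s$. Reflection handles $t<1/2$. So there is $s_0$ such that, for every $t$, $Q_s(t)$ continues to $\{\Re s>0,\ |s|>s_0\}$ and satisfies
\begin{equation}\label{eq:far}
|Q_s(t)-\sqrt s\,\Phi^{-1}(t)|\le C .
\end{equation}
In particular $v:=v(G)\le s_0$. For real $s>0$, \eqref{eq:far} holds trivially with $C=A$.

\paragraph{Step 3: the upper bound.}
Call $t$ good if $Q_s(t)$ continues to $\Re s>v$. Almost every $t$ is good. The identity $F_s(Q_s(t))=t$ persists under continuation, so the paths of distinct good $t$ never meet. Thus
\begin{equation}\label{eq:ratio}
s\mapsto\frac{Q_s(t_3)-Q_s(t_1)}{Q_s(t_2)-Q_s(t_1)}
\end{equation}
is holomorphic and omits $0$ and $1$. This is the device behind the $\lambda$-lemma of \citet{mane1983}.

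Fix $t_1$ and $t_2$, take $t_3=t$, and apply Schottky's theorem on the half-plane with base point $v+1$. On compact subsets of $\Re s>v$ we obtain $|Q_s(t)|\le C(1+|\Phi^{-1}(t)|)^C$, which is square integrable in $t$. Together with \eqref{eq:far} and Cauchy's estimate, this gives $\|b_s\|\le C_c(1+|s|)$ on $\Re s\ge c$, for every $c>v$.

Take $c$ to be a noninteger and apply \eqref{eq:rice} for each good $t$. By \eqref{eq:line}, keeping three factors of the product, the integral has norm $O(m^{c-1})$. The finitely many terms with $1+j<c$ are also $O(m^{c-1})$. Hence $\|D_m\|=O(m^{c-1})$ for every $c>v$.

\paragraph{Step 4: equality.}
Suppose that $\|D_m\|=O(m^{c-1})$ for some $c>0$. We show that $v\le c$, which gives equality in the theorem when $v>0$. For almost every $t$, $\sum_{m\ge1}|D_m(t)|m^{-c'}<\infty$ for all $c'>c$. Since $\binom{s-1}m=O(m^{-\Re s})$ locally uniformly, the Newton series
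\[
\tilde b(s)=\sum_{m\ge0}(-1)^m\binom{s-1}mD_m(t)
\]
is holomorphic on $\Re s>c$. It agrees with $b_s(t)$ at the integers in this half-plane.

Parseval's identity for $(1+e^{\ii\varphi})^x$ gives $\sum_m|\binom xm|^2\le4^{\Re x}e^{\pi|\Im x|}$ for $\Re x\ge0$. Fix an integer $k>c$. For $m\ge k$,
\[
\binom{s-1}m=\frac{(s-1)\cdots(s-k)}{m\cdots(m-k+1)}\binom{s-1-k}{m-k}.
\]
Cauchy--Schwarz now gives $|\tilde b(s)|\le C_t|s|^k2^{\Re s}e^{\pi|\Im s|/2}$ for $\Re s\ge k+1$. By \eqref{eq:far} and Carlson's theorem, $\tilde b(s)=b_s(t)$ when $\Re s$ is large. Since $b_s(t)$ is real analytic in $s>0$, the two agree on $(c,\infty)$. Integrating $\tilde b/2$ continues $Q_s(t)$ to $\Re s>c$.

\paragraph{Step 5: a gap forces $v>0$.}
After an affine change, suppose that $\pm1$ are in the support of $G$ and that $(-1,1)$ has no mass. Let $t_0=G((-\infty,-1])$. Gaussian tail estimates show that, as $s\downarrow0$, $F_s(x)<t_0$ for fixed $-1<x<0$, and
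\[
F_s(x)-t_0=\exp\Bigl(-\frac{(1-x)^2+o(1)}{2s}\Bigr)\quad\text{locally uniformly for }0<x<1 .
\]
Suppose that $v=0$. For each small $s$, choose good levels $t_k=F_s(x_k)$ with $(x_1,x_2,x_3)\to(0.2,0.4,0.8)$. The estimates above give $Q_{4s}(t_k)=\max\{0,2x_k-1\}+o(1)$, with limits $0$, $0$ and $0.6$. So the ratio \eqref{eq:ratio} tends to $3$ at $s$ and to infinity at $4s$. But $s'\mapsto(s'-s)/(s'+s)$ maps the right half-plane onto the unit disc, and sends these two points to $0$ and $3/5$. This contradicts Schottky's theorem.\qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

Order statistics with polynomial weights form $U$-statistics, as in the theory of $L$-moments \citep{hosking1990}. For $1\le r\le n$, put $w_r(k)=\binom{k-1}{r-1}/\binom pr$ and
\[
T_r(x)=\sum_kw_r(k)\,x_{(k)}=\binom pr^{-1}\sum_{|S|=r}\max_{i\in S}x_i .
\]
Let $T_{r,s}(x)=\E T_r(x+\sqrt s\,\xi)$ and $B_s=2\,\partial_sT_{r,s}$. Differentiating under the expectation gives $B_1=\sum_kw_r(k)\beta_k$ and $PB_s=B_{s+1}$.

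The term of $T_{r,s}$ indexed by $S$ is the integral of $\max(x_S+\Sigma_S^{1/2}u)$ against $(2\pi s)^{-r/2}e^{-|u|^2/(2s)}\,du$ on $\mathbb R^r$. It is holomorphic for $\Re s>0$. The kernel has integral $1$, and its modulus is $(|s|/\Re s)^{r/2}$ times the normal density with coordinate variance $|s|^2/\Re s$. Each index lies in a fraction $r/p$ of the sets $S$. Therefore
\[
|T_{r,s}(x)-T_r(x)|\le\Bigl(\frac{|s|}{\Re s}\Bigr)^{r/2}\frac{\sqrt r\,|s|}{\sqrt{\Re s}},\qquad
|\partial_{x_i}T_{r,s}(x)|\le\frac rp\Bigl(\frac{|s|}{\Re s}\Bigr)^{r/2}.
\]
Put $c=1/\log m\le1/2$. Cauchy's estimate on the circle of radius $\Re s/2$ gives
\[
|B_s(x)|+p\,|\partial_{x_i}B_s(x)|\le Cnc^{-1}(3|s|/c)^n\qquad(\Re s\ge c).
\]

Let $X_r(z)=\sum_kw_r(k)\hat\beta^{(m)}_k$. By \eqref{eq:boot} and \eqref{eq:rice},
\begin{align*}
\E X_r-B_1(\mu)&=-\frac1{2\pi\ii}\int_{c-\ii\infty}^{c+\ii\infty}B_s(\mu)K_m(s)\,ds,\\
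X_r(z)&=-\frac1{2\pi\ii}\int_{c-\ii\infty}^{c+\ii\infty}B_s(z)K_m(s+1)\,ds .
\end{align*}
Note that $K_m(s+1)=-(m/s)K_{m-1}(s)$ and $m^c=e$. Keep the first $n+2$ factors of the product in \eqref{eq:line}. The first identity then bounds the bias of $X_r$ by $(n\log m)^{Cn}/m$. The second bounds each partial derivative of $X_r$ by $(n\log m)^{Cn}/p$. By the Gaussian Poincar\'e inequality, $\E(X_r-B_1(\mu))^2$ is at most the right side of \eqref{eq:smooth}.

It remains to pass from the $w_r$ to an orthonormal basis. Let $q$ be a polynomial of degree less than $n$ with $p^{-1}\sum_kq(k)^2=1$. Then $|q|\le2$ at no fewer than $3p/4$ ranks, among which we can choose $n$ that are at least $p/(2n)$ apart. Lagrange interpolation gives $|q|\le(6n)^n$ on the complex disc $|x|\le2p$. Hence $|q^{(r-1)}|\le(r-1)!\,p^{1-r}(6n)^n$ on $[1,p]$, and the same bound holds for the forward difference $d_r$ of order $r-1$ at $1$. Newton's formula gives
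\[
q(k)/p=\sum_{r=1}^nc_rw_r(k),\qquad|c_r|=p^{-1}\binom pr|d_r|\le(6n)^n .
\]
Summing over an orthonormal basis of $n$ such polynomials, and enlarging $C$, proves \eqref{eq:smooth}.

Now suppose that $n\to\infty$ and that the right side of \eqref{eq:smooth} tends to zero. The risk of the smoothed estimator is then
\[
\E\|e-\Pi_n\beta(\mu)\|^2+o(1)=1-\|\Pi_n\beta(\mu)\|^2+o(1),
\]
with $e$ as in Section~\ref{app:limit}. The indicators of $z_i\le x$ and $z_j\le x$ have covariance at most $|\Sigma_{ij}|$, and $\sum_{i,j}|\Sigma_{ij}|\le p\sqrt{p\|\Sigma\|_{\rm op}}=o(p^2)$. The argument for \eqref{eq:primitive} therefore still gives $\int_0^t(\beta(\mu)-b_1)\to0$ for every $t$. Since $\|\beta(\mu)\|\le1$, it follows that $\beta(\mu)\to b_1$ weakly in $L^2(0,1)$.

Polynomials are dense in $L^2(0,1)$, and the discretization of any fixed polynomial is eventually in the range of $\Pi_n$. Testing against these gives $\liminf\|\Pi_n\beta(\mu)\|\ge\|b_1\|$, which is the claimed risk bound. If $\Sigma=I$, then $\beta(\mu)\to b_1$ in norm by Proposition~\ref{prop:limit}, so $\|\Pi_n\beta(\mu)-\beta(\mu)\|\to0$. With \eqref{eq:smooth} this gives the last assertion.\qed

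\end{document}
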